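\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title[Second and fourth moments of random volumes]{A sharp inequality between the second and fourth moments of random volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks[2]

\begin{document}

\begin{abstract}
Let $V_K$ be the normalized volume of the symmetric convex hull of $n$ independent uniform points in a symmetric convex body $K\subset\R^n$. We show that for $2<p\le4$ the ratio $\|V_K\|_p/\|V_K\|_2$ is minimized exactly by ellipsoids, and that for $p=4$ the same is true for a random simplex in a symmetric convex body. Both results come from an inequality of van der Waerden type: for $2<p\le4$ and $2\le k\le n$, the uniform distribution on the sphere minimizes, among isotropic distributions, the $p$th moment of the volume spanned by $k$ independent vectors. This last inequality fails for every $p>4$.
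\end{abstract}

\maketitle

\section{Introduction} \label{S:intro}

Write $\K^n$ for the class of convex bodies in $\R^n$, $\K_s^n$ for the subclass of those with $K=-K$, and $B_2^n$ for the Euclidean unit ball. Given independent uniform points $x_0,\ldots,x_n$ in $K$, put
$$U_K=\frac{|\conv\{x_0,\ldots,x_n\}|}{|K|},\qquad
V_K=\frac{|\conv\{\pm x_1,\ldots,\pm x_n\}|}{|K|},$$
the latter for symmetric $K$ only. These are the normalized volumes of a random simplex and a random crosspolytope. Their distributions do not change when $K$ is replaced by a linear image. For a random variable $\xi$ we write $\|\xi\|_p=(\E|\xi|^p)^{1/p}$.

Each positive moment of $U_K$ and $V_K$ is smallest for ellipsoids. Results of this kind go back to Blaschke, Busemann and Groemer \cite{Blaschke,Busemann,Groemer}; see \cite{GT,Meckes} for the general statements. Meckes \cite{Meckes} found a formula for $\E V_K^4$ when $K$ has the symmetries of the cube, and used the ratio $\|V_K\|_4/\|V_K\|_2$ to estimate $\E V_K$ and $\E U_K$ for the unit balls of $\ell_q^n$. For a general body he bounded this ratio above by $c^n$, using Borell's lemma, and below by $1$, using H\"older's inequality.

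Here we ask for the least possible value of the ratio. Equivalently, in which body is $V_K^2$ most concentrated relative to its mean? The classical inequalities do not decide this, because ellipsoids minimize both the numerator and the denominator.

\begin{thm} \label{T:bodies}
Let $n\ge2$ and $2<p\le4$.
\begin{enumerate}
\item \label{I:V} For every $K\in\K_s^n$,
$$\frac{\|V_K\|_p}{\|V_K\|_2}\ge\frac{\|V_{B_2^n}\|_p}{\|V_{B_2^n}\|_2},$$
with equality if and only if $K$ is an ellipsoid. In particular,
$$\E V_K^4\ge\frac{(n+1)(n+2)}{2}\left(\frac{n+2}{n+4}\right)^n(\E V_K^2)^2.$$
\item \label{I:U} For every $K\in\K_s^n$,
$$\frac{\|U_K\|_4}{\|U_K\|_2}\ge\frac{\|U_{B_2^n}\|_4}{\|U_{B_2^n}\|_2},$$
with equality if and only if $K$ is an ellipsoid.
\item \label{I:Ugen} For every $K\in\K^n$, with an absolute constant $C$,
$$\frac{\|U_K\|_p}{\|U_K\|_2}\ge\left(1-\frac Cn\right)\frac{\|U_{B_2^n}\|_p}{\|U_{B_2^n}\|_2}.$$
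\end{enumerate}
\end{thm}

Since $\|V_K\|_2$ is a fixed multiple of $L_K^n$, where $L_K$ is the isotropic constant, part (\ref{I:V}) says that $\|V_K\|_p\ge(L_K/L_{B_2^n})^n\|V_{B_2^n}\|_p$. As $L_K\ge L_{B_2^n}$, this strengthens the classical inequality for $2<p\le4$.

Theorem \ref{T:bodies} follows from a statement which involves no convexity. Let $[y_1,\ldots,y_k]$ be the $k$-dimensional volume of the parallelotope spanned by $y_1,\ldots,y_k$. For a random vector $X$ in $\R^n$ with independent copies $X_1,X_2,\ldots$, set
$$D_k(X)=[X_1,\ldots,X_k].$$
We call $X$, or its law, \emph{isotropic} if $\E\,X\otimes X=\frac1n\Id$; the mean need not vanish. Let $\sigma$ be the uniform probability measure on $S^{n-1}$, and let $\Theta_n$ have law $\sigma$.

\begin{thm} \label{T:vectors}
Let $2<p\le4$ and $1\le k\le n$, and let $X$ be an isotropic random vector in $\R^n$ with $\E|X|^p<\infty$. Then
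$$\E D_k(X)^p\ge\E D_k(\Theta_n)^p.$$
If $k\ge2$, equality holds if and only if $|X|=1$ almost surely and
\begin{enumerate}
\item for $p<4$, the product of $X$ with an independent random sign has law $\sigma$;
\item for $p=4$, $\E X^{\otimes4}=\E\Theta_n^{\otimes4}$.
\end{enumerate}
\end{thm}

Thus every spherical $4$-design is extremal at $p=4$. We will see that for $p>4$ and $k\ge2$ the sphere is not even a local minimizer.

The case $k=1$ of Theorem \ref{T:vectors} is H\"older's inequality. For $k=2$ and $|X|=1$ it is a standard consequence of positive definiteness, and at $p=4$ it is then equivalent to an inequality of Sidel'nikov \cite{Sid}. For larger $k$, the quantities $\E D_k(X)^p$ with $|X|=1$ were studied by Bilyk, Ferizovi\'c, Glazyrin, Matzke, Park and Vlasiuk \cite{BFG}, who showed that an orthonormal basis gives the \emph{maximum} when $p>2$. There is also a classical counterpart for $p=1$, with the inequality reversed: $\E D_n(X)$ is a multiple of the volume of a zonoid, so Urysohn's inequality applies. Related volume inequalities for isotropic measures are in \cite{LYZ}. Exact formulas for fourth moments of determinants with independent entries appear in \cite{NRR,Beck}.

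The plan of our proof is borrowed from Gurvits's proof \cite{Gurvits} of the van der Waerden inequality for permanents. We bound $\E D_k(X)^p$ below by a kind of capacity, which here is the quantity minimized in Lewis's position \cite{Lewis}, and follow that quantity as the dimension drops by one. On average, projection gains an amount which is quadratic in the deviation from $\sigma$, and restoring Lewis's position loses another such amount. The main point is that the symmetry of the moment tensors keeps the loss within two thirds of the gain.

In Section \ref{S:gen} we deduce Theorem \ref{T:bodies} from Theorem \ref{T:vectors}, which is proved in Section \ref{S:main}. Section \ref{S:limits} shows what fails for higher moments and for many points. In Section \ref{S:discrete} we apply the case $p=4$ to a weighted permanent and to the Dvoretzky--Rogers lemma.

\section{General observations} \label{S:gen}

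For $x\ne0$ let $P_x$ be the orthogonal projection onto $x^\perp$, so that
\begin{equation} \label{E:base}
[x,y_2,\ldots,y_k]=|x|\,[P_xy_2,\ldots,P_xy_k].
\end{equation}
Put $\gamma_{n,k}(p)=\E D_k(\Theta_n)^p$ and $\beta_n(p)=\E|P_x\Theta_n|^p$. The direction of $P_x\Theta_n$ is uniform and independent of its length. Hence
\begin{equation} \label{E:rec}
\gamma_{n,1}(p)=1,\qquad
\gamma_{n,k}(p)=\beta_n(p)^{k-1}\gamma_{n-1,k-1}(p)\quad(2\le k\le n).
\end{equation}

The distance from an isotropic vector to a fixed subspace of dimension $j$ has second moment $(n-j)/n$. For $\Theta_n$, its fourth moment is $\frac{(n-j)(n-j+2)}{n(n+2)}$. Writing $D_k$ as a product of successive distances, we get, for every isotropic $X$,
\begin{equation} \label{E:values}
\begin{split}
\E D_k(X)^2=\gamma_{n,k}(2)&=\prod_{j=0}^{k-1}\Bigl(1-\frac jn\Bigr),\\
\gamma_{n,k}(4)&=\prod_{j=0}^{k-1}\Bigl(1-\frac jn\Bigr)\Bigl(1-\frac j{n+2}\Bigr).
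\end{split}
\end{equation}

Call a random vector \emph{nondegenerate} if it is not concentrated on a proper linear subspace. Let $2<p\le4$. A nondegenerate $X$ with $\E|X|^p<\infty$ has an isotropic linear image, and linear maps multiply $D_n$ by constants. So Theorem \ref{T:vectors} and \eqref{E:values} give
\begin{equation} \label{E:kappa}
\frac{\|D_n(X)\|_p}{\|D_n(X)\|_2}\ge
\kappa_n(p):=\frac{\gamma_{n,n}(p)^{1/p}}{\gamma_{n,n}(2)^{1/2}}.
\end{equation}
For instance, $\kappa_n(4)^4=\frac{(n+1)(n+2)}2\bigl(\frac n{n+2}\bigr)^n$.

Now let $x$ be uniform in $K\in\K_s^n$, and write $x=RY$ with $R\in[0,1]$ and $Y\in\partial K$. By polar coordinates, $R$ and $Y$ are independent and $R$ has density $nt^{n-1}$. Moreover $Y=\rho_K(\theta)\theta$, where $\rho_K$ is the radial function of $K$ and the law of $\theta$ is proportional to $\rho_K^n\,d\sigma$. Therefore, for $s>0$,
\begin{equation} \label{E:radial}
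\E D_k(x)^s=\Bigl(\frac n{n+s}\Bigr)^k\E D_k(Y)^s.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:bodies}, assuming Theorem \ref{T:vectors}]
For the first two parts, apply a linear map so that $Y$ is isotropic. Then $\E\,x\otimes x=\frac1{n+2}\Id$. The ball $B_2^n$ is already in this position, with $Y=\Theta_n$.

(\ref{I:V}) We have $V_K=2^nD_n(x)/(n!\,|K|)$. By \eqref{E:values} and \eqref{E:radial}, $\E D_n(x)^2$ has the same value as for $B_2^n$. By Theorem \ref{T:vectors} and \eqref{E:radial}, $\E D_n(x)^p$ is at least as large as for $B_2^n$. Equality forces $|Y|=1$ almost surely, and so $\rho_K\equiv1$ by continuity. The constant for $p=4$ is $\kappa_n(4)^4\bigl(\frac n{n+4}\bigr)^n\bigl(\frac{n+2}n\bigr)^{2n}$, which is the one stated.

(\ref{I:U}) Let $f_i$ be $(-1)^i$ times the determinant of the vectors $x_j$, $j\ne i$. Then $n!\,|K|\,U_K=|f_0+\cdots+f_n|$. Replacing each $x_j$ by $\varepsilon_jx_j$, with independent random signs, preserves the joint law of the points and turns the right-hand side into $|\sum\varepsilon_if_i|$. Thus
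\begin{align*}
\E(n!\,|K|\,U_K)^2&=(n+1)\E D_n(x)^2,\\
\E(n!\,|K|\,U_K)^4&=(n+1)\E D_n(x)^4+3n(n+1)\E f_0^2f_1^2.
\end{align*}
Given $x_2,\ldots,x_n$, the variables $f_0^2$ and $f_1^2$ are independent, each with mean $[x_2,\ldots,x_n]^2/(n+2)$. So $\E f_0^2f_1^2=(n+2)^{-2}\E D_{n-1}(x)^4$. We conclude as in (\ref{I:V}), using Theorem \ref{T:vectors} with $k=n$ and with $k=n-1$.

(\ref{I:Ugen}) If $x$ is uniform in $K\in\K^n$, then $(x,1)$ is nondegenerate in $\R^{n+1}$, and $n!\,|K|\,U_K$ has the law of $D_{n+1}((x,1))$. By \eqref{E:kappa}, $\|U_K\|_p/\|U_K\|_2\ge\kappa_{n+1}(p)$. Also $\kappa_{n+1}(p)\ge\kappa_n(p)$, by \eqref{E:rec} and the inequality $\beta_{n+1}(p)^{1/p}\ge\beta_{n+1}(2)^{1/2}$.

For the ball, Miles's formula \cite{Miles} states that
$$\frac{\E(n!\,|B_2^n|\,U_{B_2^n})^s}{\gamma_{n,n}(s)}
=\Bigl(\frac n{n+s}\Bigr)^{n+1}
\frac{\Gamma(\frac n2)}{\Gamma(\frac{n+s}2)}\,
\frac{\Gamma\bigl(1+\frac{n(n+s+1)}2+\frac s2\bigr)}{\Gamma\bigl(1+\frac{n(n+s+1)}2\bigr)}.$$
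By Stirling's formula the right-hand side is $(\sqrt n/e)^s(1+O(1/n))$, uniformly for $2\le s\le4$. Hence $\|U_{B_2^n}\|_p/\|U_{B_2^n}\|_2=(1+O(1/n))\kappa_n(p)$.
\end{proof}

\section{Random parallelotopes spanned by isotropic vectors} \label{S:main}

In this section $2<p\le4$ is fixed and $r=p/2\in(1,2]$. For a random vector $X$ in a Euclidean space $E$, with $\E|X|^p<\infty$, define
$$I_p(X)=\inf\bigl\{\E|TX|^p:\ T:E\to E\text{ linear},\ |\det T|=1\bigr\}.$$
If $B$ is a linear isomorphism between two $d$-dimensional Euclidean spaces, then
\begin{equation} \label{E:scale}
I_p(BX)=|\det B|^{p/d}I_p(X).
\end{equation}
The next lemma is due to Lewis \cite{Lewis}; we include its short proof.

\begin{lemma} \label{T:Lewis}
Let $X$ be nondegenerate in $\R^n$, with $\E|X|^p<\infty$. Then $I_p(X)$ is positive and is attained at some $T$. The probability measure $\mu$ on $S^{n-1}$ given by
\begin{equation} \label{E:mu}
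\int f\,d\mu=\frac1{I_p(X)}\,\E\left[|TX|^pf\Bigl(\frac{TX}{|TX|}\Bigr)\right]
\end{equation}
is isotropic. (The integrand is taken to be $0$ where $X=0$.)
\end{lemma}

\begin{proof}
The function $T\mapsto(\E|TX|^p)^{1/p}$ is a norm on matrices, so it has a positive minimum on the closed set $\{|\det T|=1\}$. If $\tr S=0$, differentiating $\E|e^{tS}TX|^p$ at $t=0$ gives $\int\langle Sy,y\rangle\,d\mu(y)=0$. Hence $\int y\otimes y\,d\mu$ is a multiple of the identity, and its trace is $1$.
\end{proof}

Let $n\ge2$ and let $\mu$ be an isotropic probability measure on $S^{n-1}$. We measure its deviation from $\sigma$ by
$$\En(\mu)=\iint(1-\langle x,y\rangle^2)^r\,d\mu(x)\,d\mu(y)-\beta_n(p)$$
and by the symmetric tensors $H_j=\int y^{\otimes2j}\,d(\mu-\sigma)(y)$. Note that $H_0=0$ and $H_1=0$. For tensors and operators, $\|\cdot\|$ always denotes the Hilbert--Schmidt norm. The binomial series and its derivative read
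\begin{equation} \label{E:series}
(1-s)^r=1-rs+\sum_{j\ge2}a_js^j,\qquad
(1-s)^{r-1}=1-\frac1r\sum_{j\ge2}ja_js^{j-1},
\end{equation}
where
$$a_j=\frac{r(r-1)}{j!}\prod_{i=2}^{j-1}(i-r)\ge0.$$
Letting $s\uparrow1$ gives $\sum_{j\ge2}a_j=r-1$ and $\sum_{j\ge2}ja_j=r$. In particular both series converge uniformly on $[0,1]$. Since $\int(1-\langle x,y\rangle^2)^r\,d\sigma(y)=\beta_n(p)$ for every $x\in S^{n-1}$, we obtain
\begin{equation} \label{E:energy}
\begin{split}
\En(\mu)&=\iint(1-\langle x,y\rangle^2)^r\,d(\mu-\sigma)(x)\,d(\mu-\sigma)(y)\\
&=\sum_{j\ge2}a_j\|H_j\|^2\ge0.
\end{split}
\end{equation}

The following proposition is the main step.

\begin{prop} \label{T:step}
Let $n\ge2$ and $2<p\le4$, and let $Z$ have an isotropic law $\mu$ on $S^{n-1}$. There is a continuous function $g:S^{n-1}\to\R$ such that
$$I_p(P_xZ)\ge\beta_n(p)\,e^{g(x)}\quad\text{for all }x\in S^{n-1},
\qquad\text{and}\qquad\int g\,d\mu\ge\frac{\En(\mu)}{3\beta_n(p)}.$$
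Here $P_xZ$ is regarded as a random vector in $x^\perp$.
\end{prop}

We prove it at the end of the section. First we derive from it a stronger form of Theorem \ref{T:vectors}, which is suited to induction.

\begin{prop} \label{T:capacity}
Let $2<p\le4$ and $1\le k\le n$, and let $X$ be nondegenerate in $\R^n$, with $\E|X|^p<\infty$. Then
$$\E D_k(X)^p\ge\gamma_{n,k}(p)\,I_p(X)^k.$$
If $k\ge2$ and equality holds, then the measure \eqref{E:mu} satisfies $\En(\mu)=0$.
\end{prop}

\begin{proof}
We use induction on $k$, for all $n\ge k$ at once. The case $k=1$ holds by the definition of $I_p$. Let $k\ge2$, take $T$ and $\mu$ from Lemma \ref{T:Lewis}, put $A=T^{-1}$, and let $Z,Z_2,\ldots,Z_k$ be independent with law $\mu$. By homogeneity in each vector,
\begin{equation} \label{E:reduce}
\E D_k(X)^p=I_p(X)^k\int\E[Ax,AZ_2,\ldots,AZ_k]^p\,d\mu(x).
\end{equation}

Fix $x\in S^{n-1}$ and let $B:x^\perp\to(Ax)^\perp$ be the restriction of $P_{Ax}A$. Then $P_{Ax}A=BP_x$, and $|Ax|\,|\det B|=|\det A|=1$. The vector $BP_xZ$ is nondegenerate in $(Ax)^\perp$, because $Z$ is isotropic. By \eqref{E:base}, the induction hypothesis, \eqref{E:scale}, Proposition \ref{T:step} and \eqref{E:rec},
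\begin{align*}
\E[Ax,AZ_2,\ldots,AZ_k]^p
&=|Ax|^p\,\E D_{k-1}(BP_xZ)^p\\
&\ge\gamma_{n-1,k-1}(p)\,|Ax|^{\frac{p(n-k)}{n-1}}I_p(P_xZ)^{k-1}\\
&\ge\gamma_{n,k}(p)\,|Ax|^{\frac{p(n-k)}{n-1}}e^{(k-1)g(x)}.
\end{align*}
Concavity of the logarithm, applied in an eigenbasis of $A^tA$, gives $\log|Ax|^2\ge\langle\log(A^tA)x,x\rangle$. By isotropy,
$$\int\log|Ax|^2\,d\mu(x)\ge\frac1n\tr\log(A^tA)=0.$$
Jensen's inequality in \eqref{E:reduce} now yields
$$\E D_k(X)^p\ge\gamma_{n,k}(p)\,I_p(X)^k
\exp\left(\frac{(k-1)\En(\mu)}{3\beta_n(p)}\right).$$
In view of \eqref{E:energy}, this proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:vectors}]
With $T$ as in Lemma \ref{T:Lewis}, H\"older's inequality and the arithmetic-geometric mean inequality give
$$I_p(X)=\E|TX|^p\ge(\E|TX|^2)^r=\Bigl(\frac1n\tr T^tT\Bigr)^r\ge1.$$
So the inequality follows from Proposition \ref{T:capacity}.

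Suppose that $k\ge2$ and equality holds. Then $I_p(X)=1$ and $\En(\mu)=0$. The first condition forces $T$ to be orthogonal and $|X|=1$ almost surely, so $\mu$ is the law of $TX$. By \eqref{E:energy}, the second gives $H_j=0$ whenever $a_j>0$. If $p=4$, this says that $H_2=0$, which is the stated condition. If $p<4$, all the $a_j$ are positive. The symmetrization of $\mu$ then has the same moments as $\sigma$, and hence equals $\sigma$.

Conversely, $[y_1,\ldots,y_k]$ is even in each vector, and its fourth power is a homogeneous quartic polynomial in each vector. So the stated conditions give equality.
\end{proof}

It remains to prove the main step.

\begin{proof}[Proof of Proposition \ref{T:step}]
Write $d=n-1$, $\beta=\beta_n(p)$ and $m=n\beta/d$. For $x\in S^{n-1}$ define symmetric operators on $x^\perp$ by
$$M_x=n\int(1-\langle x,y\rangle^2)^{r-1}\,P_xy\otimes P_xy\,d\mu(y),
\qquad N_x=M_x-m\,\Id.$$
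We have $\tr M_x=n\E|P_xZ|^p$. If $\mu$ is replaced by $\sigma$, then $M_x$ becomes $m\,\Id$, by rotation invariance. The definition of $\En$ gives
\begin{equation} \label{E:gain}
\int\tr N_x\,d\mu(x)=n\En(\mu).
\end{equation}
We will show that the continuous function
$$g(x)=\frac{\tr N_x-r\|N_x\|^2}{n\beta}$$
has the required properties.

\begin{claim} \label{C:half}
All eigenvalues of $M_x$ are at least $1/2$. Also $m\ge1/2$.
\end{claim}

Let $u\in x^\perp$ be a unit vector, and for $y\in S^{n-1}$ put $t=\langle x,y\rangle$ and $s=\langle u,y\rangle$. Since $r\le2$, we have $(1-t^2)^{r-1}\ge1-t^2$. Since $s^2+t^2\le1$, we have $4s^2t^2\le(s^2+t^2)^2\le s^2+t^2$. By isotropy,
$$\langle M_xu,u\rangle\ge n\int\Bigl(s^2-\frac{s^2+t^2}4\Bigr)d\mu(y)=\frac12.$$
The same argument for $\sigma$ gives $m\ge1/2$.

\begin{claim} \label{C:point}
For every $x\in S^{n-1}$, $I_p(P_xZ)\ge\beta e^{g(x)}$.
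\end{claim}

Let $W=P_xZ$, and let $T$ be an operator on $x^\perp$ with $|\det T|=1$. By the arithmetic-geometric mean inequality and H\"older's inequality,
\begin{align*}
d(\det M_x)^{1/d}\le\tr(TM_xT^t)&=n\,\E\bigl(|W|^{p-2}|TW|^2\bigr)\\
&\le\bigl(n\E|TW|^p\bigr)^{1/r}(\tr M_x)^{1-1/r}.
\end{align*}
Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $M_x$. Taking the infimum over $T$ and using $n\beta=dm$, we find
\begin{equation} \label{E:logI}
\log\frac{I_p(W)}\beta\ge\frac rd\sum_{i=1}^d\log\frac{\lambda_i}m
-(r-1)\log\frac{\tr M_x}{dm}.
\end{equation}
For $\lambda,m\ge1/2$,
$$\frac{\lambda-m}m-\log\frac\lambda m
=\int_m^\lambda\frac{z-m}{mz}\,dz\le\frac{(\lambda-m)^2}m.$$
By Claim \ref{C:half} this applies to each $\lambda_i$. In the last term of \eqref{E:logI} we use $\log z\le z-1$. It follows that
$$\log\frac{I_p(W)}\beta\ge
\frac r{dm}\bigl(\tr N_x-\|N_x\|^2\bigr)-\frac{r-1}{dm}\tr N_x=g(x).$$

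\begin{claim} \label{C:tensor}
Let $H$ be a symmetric tensor of order $\ell\ge3$ on $\R^n$. For $x\in S^{n-1}$, let $H^x$ be the bilinear form $(u,v)\mapsto H(x,\ldots,x,u,v)$ on $x^\perp$. Then
$$\binom{\ell-1}2\int\|H^x\|^2\,d\mu(x)\le\frac{\|H\|^2}n.$$
\end{claim}

Let $H(x)$ be the tensor of order $\ell-1$ obtained by inserting $x$ in the first argument only. The function $x\mapsto\|H(x)\|^2$ is a quadratic form with trace $\|H\|^2$, so its integral against $\mu$ is $\|H\|^2/n$. Now fix $x$ and choose an orthonormal basis with $e_1=x$. Then
$$\|H(x)\|^2=\sum_{i_2,\ldots,i_\ell}H(e_1,e_{i_2},\ldots,e_{i_\ell})^2.$$
Keep only the terms in which exactly two of $i_2,\ldots,i_\ell$ differ from $1$. There are $\binom{\ell-1}2$ choices of the two positions, and by the symmetry of $H$ each choice contributes $\|H^x\|^2$. Thus $\|H(x)\|^2\ge\binom{\ell-1}2\|H^x\|^2$, and integration proves the claim.

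\begin{claim} \label{C:loss}
$\displaystyle r\int\|N_x\|^2\,d\mu(x)\le\frac23\,n\En(\mu)$.
\end{claim}

For $u,v\in x^\perp$, the second series in \eqref{E:series} and the identity $H_1=0$ give
\begin{align*}
\langle N_xu,v\rangle
&=n\int(1-\langle x,y\rangle^2)^{r-1}\langle y,u\rangle\langle y,v\rangle\,d(\mu-\sigma)(y)\\
&=-\frac nr\sum_{j\ge2}ja_jH_j^x(u,v).
\end{align*}
Since $a_j\ge0$ and $\sum a_j=r-1$, the Cauchy--Schwarz inequality gives
$$\|N_x\|^2\le\frac{n^2(r-1)}{r^2}\sum_{j\ge2}a_j\,j^2\|H_j^x\|^2.$$
For $j\ge2$ we have $\binom{2j-1}2=j^2(2-\frac1j)(1-\frac1j)\ge\frac34j^2$. Claim \ref{C:tensor} with $\ell=2j$ and \eqref{E:energy} therefore yield
$$r\int\|N_x\|^2\,d\mu(x)\le\frac{4(r-1)}{3r}\,n\sum_{j\ge2}a_j\|H_j\|^2
=\frac{4(r-1)}{3r}\,n\En(\mu).$$
The claim follows because $r\le2$.

Claim \ref{C:point} is the first assertion of the proposition. Claim \ref{C:loss} and \eqref{E:gain} give $\int g\,d\mu\ge\En(\mu)/(3\beta)$, which is the second.
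\end{proof}

\section{Higher moments and more points} \label{S:limits}

The proof of Theorem \ref{T:bodies}(\ref{I:V}) applies unchanged to symmetric \emph{star bodies}, that is, to sets with an even, positive, continuous radial function. In that class, and in Theorem \ref{T:vectors}, the endpoint $p=4$ cannot be improved.

\begin{prop} \label{T:sharp}
Let $p>4$ and $2\le k\le n$.
\begin{enumerate}
\item There are isotropic vectors $X$ on $S^{n-1}$, with densities with respect to $\sigma$ arbitrarily close to $1$ in the uniform norm, such that $\E D_k(X)^p<\E D_k(\Theta_n)^p$.
\item There is a symmetric star body $K\subset\R^n$ such that
$$\frac{\|V_K\|_p}{\|V_K\|_2}<\frac{\|V_{B_2^n}\|_p}{\|V_{B_2^n}\|_2}.$$
\end{enumerate}
\end{prop}

\begin{proof}
Let $h\ne0$ be a spherical harmonic of degree $6$ with $|h|\le1$. For $0<\varepsilon<1$ let $X$ have law $\mu_\varepsilon=(1+\varepsilon h)\sigma$. This is an even probability measure, and it is isotropic because $h$ is orthogonal to quadratic polynomials.

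The quantity $\E D_k(X)^p$ is a polynomial in $\varepsilon$, and its linear term vanishes by rotation invariance. Put $r=p/2$. Integrating $[y_1,\ldots,y_k]^p$ over $y_3,\ldots,y_k$ with respect to $\sigma$ gives a positive multiple of $(1-\langle y_1,y_2\rangle^2)^r$. By the Funk--Hecke formula, the coefficient of $\varepsilon^2$ is thus a positive multiple of
$$\lambda(r)=\E\bigl[(1-t^2)^rG(t)\bigr].$$
Here $t$ is a coordinate of $\Theta_n$, and $G$ is the orthogonal polynomial of degree $6$ for the law of $t$, normalized by $G(1)=1$. It is even and has three simple zeros in $(0,1)$, so $G(0)<0$.

Write $G(t)=\sum_{j=0}^3b_js^j$ with $s=1-t^2$. Since $s$ has a beta distribution with parameters $\frac{n-1}2$ and $\frac12$,
$$\E s^{r+j}=\E s^r\prod_{i=0}^{j-1}\frac{r+i+\frac{n-1}2}{r+i+\frac n2}\qquad(r\ge0).$$
Consequently $\lambda(r)=Q(r)\,\E s^r/\prod_{i=0}^2(r+i+\frac n2)$, where $Q$ is a cubic polynomial with leading coefficient $\sum b_j=G(0)$. By orthogonality, $\lambda$ vanishes at $r=0,1,2$. Hence $Q(r)=G(0)\,r(r-1)(r-2)$, which is negative for $r>2$. Every sufficiently small $\varepsilon$ therefore gives the first assertion.

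Fix such an $\varepsilon$ for $k=n$, so that $\|D_n(X)\|_p/\|D_n(X)\|_2<\kappa_n(p)$. Divide a hemisphere into cells of small diameter. In each cell $F$ choose a Borel subset of $\sigma$-measure $\mu_\varepsilon(F)/2$, and let $S$ be the union of these subsets and their antipodes. As the diameters tend to zero, the normalized restriction $\sigma_S$ of $\sigma$ to $S$ converges weakly to $\mu_\varepsilon$.

For fixed $S$, take even continuous functions $0<\rho_i\le1$ which converge almost everywhere to the indicator function of $S$. For the star body with radial function $\rho_i$, the law of the vector $Y$ in \eqref{E:radial} converges weakly to $\sigma_S$. All these laws are supported in $B_2^n$, so the moments of $D_n$ converge in both approximations. Thus some star body has $\|D_n(Y)\|_p/\|D_n(Y)\|_2<\kappa_n(p)$, and \eqref{E:radial} finishes the proof.
\end{proof}

This construction does not give convex bodies, and we do not know whether Theorem \ref{T:bodies}(\ref{I:V}) holds in $\K_s^n$ for $p>4$. Nor do we know whether the factor $1-C/n$ in Theorem \ref{T:bodies}(\ref{I:Ugen}) can be removed.

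The classical inequalities for single moments hold for any number of points, but Theorem \ref{T:bodies}(\ref{I:U}) does not. Fix $n\ge2$ and let $U$ be the normalized volume of the convex hull of $N$ uniform points in $K$. Put $a=\|U\|_2$, which tends to $1$ as $N\to\infty$. Since $0\le U\le1$ and $\Var(U^2)=\E(U-a)^2(U+a)^2$,
$$\frac{\|U\|_4^4}{\|U\|_2^4}=1+\frac{\Var(U^2)}{a^4},\qquad
a^2\Var U\le\Var(U^2)\le4\Var U.$$
For large $N$, one has $\Var U\ge c_nN^{-(n+3)/(n+1)}$ for the ball \cite{Reitzner}, and $\Var U\le C_nN^{-2}(\log N)^{n-1}$ for the cube \cite{BR}. So the cube eventually has the smaller ratio.

\section{Permanents and decompositions of the identity} \label{S:discrete}

For vectors which are invariant under sign changes of the coordinates, the fourth moment of the determinant reduces to a sum without signs, as in \cite[Section 3]{Meckes}. Theorem \ref{T:vectors} then becomes a direct analogue of van der Waerden's inequality. Recall that a matrix is \emph{completely positive} if it is a finite sum of matrices $b\otimes b$ with $b$ entrywise nonnegative. For a permutation $\omega\in S_n$, let $c(\omega)$ be the number of its cycles of length at least two.

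\begin{prop} \label{T:permanent}
If $n\ge2$ and $A=(a_{ij})$ is a completely positive, doubly stochastic $n\times n$ matrix, then
$$\sum_{\omega\in S_n}3^{c(\omega)}\prod_{i=1}^na_{i\omega(i)}\ge\frac{(n+2)!}{2(n+2)^n},$$
with equality if and only if $a_{ij}=(1+2\delta_{ij})/(n+2)$ for all $i,j$.
\end{prop}

\begin{proof}
Write $A=\sum_lw_l\,b_l\otimes b_l$, where $w_l>0$ and the $b_l$ are probability vectors. The row sums give $\sum_lw_lb_l=(1,\ldots,1)$, and so $\sum_lw_l=n$. Choose an index $L$ equal to $l$ with probability $w_l/n$, and let $X$ have coordinates $\xi_i=\varepsilon_i\sqrt{b_{L,i}}$, with independent random signs. Then $|X|=1$, $X$ is isotropic, and $\E\xi_i^2\xi_j^2=a_{ij}/n$. Expanding the determinant,
$$\E D_n(X)^4=n!\sum_{\tau_1,\tau_2,\tau_3\in S_n}\sgn(\tau_1\tau_2\tau_3)
\prod_{i=1}^n\E\,\xi_i\xi_{\tau_1(i)}\xi_{\tau_2(i)}\xi_{\tau_3(i)}.$$

A term vanishes unless, for each $i$, the values $\tau_1(i),\tau_2(i),\tau_3(i)$ are $i,\omega(i),\omega(i)$ in some order, for some index $\omega(i)$. Every index occurs three times in all, so $\omega$ is a permutation. If $\tau_l(i)=\omega(i)\ne i$, then $\tau_l$ cannot fix $\omega(i)$, and so it agrees with $\omega$ along the whole cycle of $i$. Thus on each nontrivial cycle of $\omega$, two of the $\tau_l$ equal $\omega$ and the third is the identity. Each $\omega$ therefore arises from $3^{c(\omega)}$ triples, all with sign $+1$.

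Hence $\E D_n(X)^4$ is $n!\,n^{-n}$ times the sum in the statement. Now apply Theorem \ref{T:vectors} and \eqref{E:values}. For the equality case, note that $\int y_i^2y_j^2\,d\sigma=\frac{1+2\delta_{ij}}{n(n+2)}$, and that all other fourth moments vanish for both $X$ and $\Theta_n$.
\end{proof}

Our second application concerns decompositions of the identity, such as those given by the contact points in John's theorem.

\begin{prop} \label{T:DR}
Let $u_1,\ldots,u_N\in S^{n-1}$ and $w_1,\ldots,w_N>0$ satisfy $\sum w_i\,u_i\otimes u_i=\Id$. For each $1\le k\le n$ there are indices $i_1,\ldots,i_k$ such that
$$[u_{i_1},\ldots,u_{i_k}]^2\ge\prod_{j=0}^{k-1}\Bigl(1-\frac j{n+2}\Bigr).$$
\end{prop}

\begin{proof}
Let $X=u_i$ with probability $w_i/n$. Then $X$ is isotropic, and the largest value of $D_k(X)^2$ is at least $\E D_k(X)^4/\E D_k(X)^2$. Apply Theorem \ref{T:vectors} and \eqref{E:values}.
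\end{proof}

The Dvoretzky--Rogers lemma \cite{DR} gives this bound with $n$ in place of $n+2$. Pe\l czy\'nski and Szarek \cite{PS} for $k=n$ (see also \cite{FNZ}), and Gonz\'alez Merino and Schymura \cite{GMS} for general $k$, improved it to
$$\prod_{j=0}^{k-1}\frac{1-j/n}{1-j/N'},\qquad N'=\min\Bigl\{N,\frac{n(n+1)}2\Bigr\}.$$
When $N$ is unrestricted, Proposition \ref{T:DR} is stronger for all $3\le k\le n$, because
$$(n+2-j)(n^2+n-2j)-(n-j)(n+1)(n+2)=2j(j-1).$$
For $k=n$, the earlier bound then exceeds $n!/n^n$ by a factor less than $e$, while the factor in Proposition \ref{T:DR} is $\kappa_n(4)^4=(1+o(1))\,n^2/(2e^2)$. This factor is optimal for the ratio of moments. We do not claim that it is optimal for the largest determinant.

\end{document}
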